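\documentclass[a4paper,10pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{example}{Example}[section]

\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Minimizing Symmetric Set Functions with One Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Brinkmeier's theorem that lax-back orders find a minimum
bipartition of a monotone and consistent symmetric set function. The hypotheses, the algorithm and
both time bounds are unchanged. The proof follows one fixed bipartition along the order and applies
consistency whenever the order changes sides. This one induction replaces both Rizzi's lemma on good
pairs and the lemmas on truncation, restriction and contraction that were built upon it.

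\bigskip

\noindent
{\em Keywords:} symmetric set function, lax-back order, minimum bipartition, minimum cut
\end{abstract}

\section{Introduction}

Throughout, $V$ is a set of $n\geq 2$ elements and $d$ is a {\em symmetric set function} on $V$: a real
value $d(S,T)=d(T,S)$ is given for any two disjoint sets $S,T\subseteq V$. We assume that $d$ is
{\em monotone}, so that enlarging either argument never lowers the value, and {\em consistent}, so that
\begin{equation}\label{eq:cons}
d(T,R)\leq d(Q,R) \quad\Longrightarrow\quad d(T,R\cup Q)\leq d(Q,R\cup T)
\end{equation}
for pairwise disjoint $Q,R,T$. A {\em bipartition} $(A,B)$ splits $V$ into two nonempty {\em sides}.
The task is to find a bipartition whose value $d(A,B)$ equals the minimum $\lambda_{(V,d)}$ over all
bipartitions.

\begin{example}\label{exp:cut}
In a graph with nonnegative edge weights, let $d(S,T)$ be the total weight of the edges joining $S$ to
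$T$. This gives the minimum cut problem. More generally, $d(S,T)=f(S)+f(T)-f(S\cup T)$ gives the problem
of minimizing a symmetric submodular function $f$ over the nonempty proper subsets of $V$
\cite{queyranne,rizzi}.
\end{example}

\begin{example}\label{exp:dist}
Let $d(S,T)$ be the largest distance in a graph between a vertex of $S$ and a vertex of $T$. In this
example, due to Rizzi, $S\mapsto d(S,V\setminus S)$ need not be submodular \cite{goemans}.
\end{example}

The minimum cut algorithm of Nagamochi and Ibaraki \cite{nagamochi} orders the vertices greedily and
then contracts. It was simplified by Frank \cite{frank} and by Stoer and Wagner \cite{stoer}, and
Queyranne \cite{queyranne} carried it over to symmetric submodular functions. Further proofs for that
case were given by Fujishige \cite{fujishige} and recently by Iwata and Konno \cite{iwata}, and Xu
\cite{xu} refined Queyranne's induction. Since these arguments use submodularity, they do not cover
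example \ref{exp:dist}.

Rizzi \cite{rizzi} showed that monotonicity and consistency suffice. His lemma says that the last two
elements of a greedy order form a {\em good pair}: a cheapest bipartition separating them is obtained by
splitting off the last element. Brinkmeier \cite{brinkmeier} then made the order greedy only up to a
threshold, and allowed many contractions per round. His proof takes Rizzi's lemma as given. It applies
the lemma to the truncated function $\min\{\tau,d\}$, whose consistency has to be checked, and to every
prefix of the order. It then carries the resulting bounds on local connectivities through the
contractions.

We prove Brinkmeier's main result \cite[Theorem 4.1]{brinkmeier} directly from the axioms. Two ideas are
borrowed. The first is the induction of Stoer and Wagner \cite{stoer} over the positions where an order
crosses a fixed cut (their {\em active} vertices), together with its induction hypothesis. Queyranne's
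induction is a close relative. The second is the standard device of examining the first contraction that
crosses a fixed cut, used for instance by Goemans and Soto \cite{goemans}. Our contribution is the
induction step. Where Stoer and Wagner add up edge weights, a single application of (\ref{eq:cons}) is
enough, and in this form the step accommodates thresholds and contracted classes without further work.

Section \ref{sec:orders} defines the orders, section \ref{sec:lemma} proves the lemma, and section
\ref{sec:min} derives the theorem. No result from the literature is used in the proof.

\section{Lax-Back Orders of Partitions}\label{sec:orders}

Let $C_1,\dots,C_k$ be the classes of a partition of $V$, listed in some order. We write
$$ P_i=C_1\cup\dots\cup C_i \qquad\text{and, for $i\geq 2$,}\qquad b_i=d(C_i,P_{i-1}). $$
The list is a {\em lax-back order with threshold} $\tau\in\mathbb{R}\cup\{\infty\}$ if
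\begin{equation}\label{eq:lax}
b_j<\tau \quad\Longrightarrow\quad d(C_i,P_{j-1})\leq b_j \qquad\text{for } 2\leq j<i\leq k.
\end{equation}
In words, each class after the first either reaches the threshold or is a best choice among the remaining
classes. This restates the condition $\min\{\tau,b_j\}\geq\min\{\tau,d(C_i,P_{j-1})\}$ of
\cite{brinkmeier}, with the first class left arbitrary. For $\tau=\infty$ one obtains the greedy, or
{\em max-back}, orders of \cite{rizzi}.

\section{Bipartitions and Lax-Back Orders}\label{sec:lemma}

Suppose that each class lies within one side of a bipartition. We call an index $i\geq 2$ a
{\em switch} if $C_{i-1}$ and $C_i$ lie on different sides.

\begin{lemma}\label{lem:switch}
Let $C_1,\dots,C_k$ be a lax-back order with threshold $\tau$, and let $(A,B)$ be a bipartition with
$d(A,B)<\tau$ such that each class lies in $A$ or in $B$. Then $b_i\leq d(A,B)$ for every switch $i$.
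\end{lemma}

\begin{proof}
Put $c_i=d(A\cap P_i,B\cap P_i)$. By monotonicity, $c_1\leq\dots\leq c_k=d(A,B)<\tau$. We show
$b_i\leq c_i$ by induction over the switches. At the first switch, $P_{i-1}$ lies on one side and $C_i$
on the other, so $b_i=c_i$.

Let $i$ be a later switch and $j$ the switch preceding it, so that $b_j\leq c_j<\tau$. Split $P_{i-1}$
into its part $R$ on the side of $C_i$ and its part $Q$ on the other side. The classes
$C_j,\dots,C_{i-1}$ lie in $Q$, hence $R\subseteq P_{j-1}$. Monotonicity and (\ref{eq:lax}) now give
$$ d(C_i,R)\;\leq\; d(C_i,P_{j-1})\;\leq\; b_j\;\leq\; c_j\;\leq\; c_{i-1}\;=\;d(Q,R), $$
and consistency turns this into
\[ b_i\;=\;d(C_i,R\cup Q)\;\leq\; d(Q,R\cup C_i)\;=\;c_i. \qedhere \]
\end{proof}

Rizzi's lemma is the special case of singleton classes, $\tau=\infty$ and $i=n$.

\section{Minimizing with a Lax Oracle}\label{sec:min}

\subsection{Computing an Order}\label{sec:scan}

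The function $d$ is accessed through a {\em lax oracle}, which returns $F(S,T;\tau)=\min\{\tau,d(S,T)\}$
in time at most $T_F$.

A lax-back order is built by the scanning procedure of \cite{brinkmeier}. Start the list with any class,
and let $P$ always denote the union of the listed classes. Scan the unlisted classes $C$, appending $C$
at once if $F(C,P;\tau)=\tau$. If a whole scan appends nothing, append a class for which the oracle
returned the largest value. Repeat until all classes are listed.

A class appended by the first rule reaches the threshold. When the second rule applies, $P$ has been
constant during the scan and all answers were exact, so the appended class is a best choice. Thus
(\ref{eq:lax}) holds. There are fewer than $n$ scans, with fewer than $n$ calls each, so the time is
$O(n^2T_F)$.

As in \cite{brinkmeier}, the values $\min\{\tau,b_i\}$ are stored while an order is constructed, and a
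time bound for constructing orders refers to every round, that is, to partitions of $V$ as well as to
$V$ itself.

\subsection{Computing a Minimum Bipartition}

Algorithm \ref{alg:opt} is Algorithm 3 of \cite{brinkmeier} in our notation. Within a round, $C_i$ and
$b_i$ always refer to the order computed at its start. Since $\tau$ never increases, the stored values
suffice for both tests and for the update of $\tau$.

\begin{algorithm}[ht]
\caption{OptimalSet}\label{alg:opt}
\KwIn{A lax oracle for $d$}
\KwOut{One side $S$ of a minimum bipartition}
\BlankLine
$S:=\emptyset$, \ $\tau:=\infty$, \ $\cV:=\{\{v\}\mid v\in V\}$\;
\While{$|\cV|\geq 2$}{
  compute a lax-back order $C_1,\dots,C_k$ of $\cV$ with threshold $\tau$\;
  \If{$b_k<\tau$}{
    $S:=C_k$, \ $\tau:=b_k$\;
  }
  \For{$i=2,\dots,k$}{
    \If{$b_i\geq\tau$}{
      join the classes of $\cV$ containing $C_{i-1}$ and $C_i$\;
    }
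  }
}
\Return{$S$}\;
\end{algorithm}

\paragraph{Termination.}
In every round $b_k\geq\tau$ holds when the joins are made, so $C_{k-1}$ and $C_k$ are joined. The
algorithm therefore stops after at most $n-1$ rounds, with $\cV=\{V\}$.

\paragraph{Correctness.}
Since $b_k=d(C_k,V\setminus C_k)$, from the first round on $(S,V\setminus S)$ is a bipartition of value
$\tau$. Suppose that some bipartition $(A,B)$ has a value below the final $\tau$. Then $d(A,B)<\tau$
throughout the run. Initially each class lies in $A$ or in $B$, and at the end this is false. In the
first round that makes it false, $C_{i-1}$ and $C_i$ are joined for some switch $i$. But lemma
\ref{lem:switch}, applied to the order of that round, gives $b_i\leq d(A,B)<\tau$, so this join is not
made. The contradiction shows that $d(S,V\setminus S)=\lambda_{(V,d)}$ at the end.

\paragraph{Running time.}
A round consists of the construction of one order and $O(n)$ further steps. With the procedure of
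section \ref{sec:scan}, the total is $O(n^3T_F)$.

Alternatively, spend $n$ oracle calls on $\delta=\min_{v\in V}d(\{v\},V\setminus\{v\})$, and start with
$\tau=\delta$ and a singleton $S$ attaining it. Then $(S,V\setminus S)$ has value $\tau$ from the outset,
and the two arguments above apply as they stand. All thresholds are now at most $\delta$. If such orders
take time at most $T_{LBO}$, the total is $O(nT_F+n(T_{LBO}+n))$. Here $n=O(T_{LBO})$, because the first
order has $n$ entries. We have proved both parts of the following theorem.

\begin{theorem}[{Brinkmeier \cite[Theorem 4.1]{brinkmeier}}]
Let $d$ be a monotone and consistent symmetric set function on $V$, given by a lax oracle with running
time at most $T_F$.
\begin{enumerate}
\item Algorithm \ref{alg:opt} finds a set $\emptyset\neq S\neq V$ with
$d(S,V\setminus S)=\lambda_{(V,d)}$ in time $O(n^3T_F)$.
\item If lax-back orders with thresholds $\tau\leq\min_{v\in V}d(\{v\},V\setminus\{v\})$ can be
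constructed in time $T_{LBO}$, then such a set can be found in time $O(n(T_F+T_{LBO}))$.
\end{enumerate}
\end{theorem}

The second bound remains valid for a weaker ordering routine, one that stores no values and accepts only
thresholds with $\tau\leq d(C,V\setminus C)$ for all {\em current} classes $C$. Start with $\tau=\delta$
as before, and join only the last two classes in each round. If the new class $C$ differs from $V$, make
one oracle call, and set $S:=C$ and $\tau:=d(C,V\setminus C)$ if this lowers $\tau$. Then every threshold
is acceptable. In particular $b_k\geq\tau$ at every join, so the same correctness argument applies.

\section{Conclusion}

The theorem rests on one fact: a bipartition of value below the threshold cannot separate two consecutive
classes that the algorithm joins. Proving this directly removes three parts of the earlier proof, whose
numbering in \cite{brinkmeier} we quote.
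\begin{itemize}
\item Rizzi's lemma (Lemma 2.2) is no longer an ingredient. It is a special case of lemma
\ref{lem:switch}, whose proof never changes the ground set, the function or the order.
\item The truncated function and the comparison of thresholds (Lemmas 2.3 and 2.5, Corollary 2.4) are not
needed. The induction hypothesis itself keeps $b_j$ below the threshold at every switch, and these are the
only positions where the order has to be greedy.
\item Local connectivities, with their triangle inequality and their behaviour under restriction and
contraction (Lemmas 2.1, 3.1 and 3.2), do not occur. One fixed bipartition is followed through the whole
run.
\end{itemize}

\end{document}
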